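# A Constant-Factor Approximation for Adaptive Seed Minimization at Most Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive seed minimization asks for a policy that influences at least $\eta$ users of a social network with the fewest seed nodes in expectation, when each cascade can be observed before further seeds are chosen. Tang et al. (SIGMOD 2019) gave an $O(\ln^2\eta)$-approximation that runs in $O(\eta(m+n)\varepsilon^{-2}\ln n)$ time on a network with $n$ nodes and $m$ edges. The ratio has since been reduced to $O(\ln\eta)$, and $\ln\eta$ is a barrier in the worst case.

We show that on every network this barrier affects only a few thresholds. We propose a policy, TOSS, for the independent cascade model. For every $N\le n$ and $\delta\in(0,1)$, its ratio is at most $(1+\varepsilon)\ln(1/\delta)+O_\varepsilon(1)$ on all but a $\delta$ fraction of the thresholds $\eta\le N$. In particular, the ratio is bounded by a constant on 99% of the thresholds and on average, and by $(1+\varepsilon)\ln\eta+O_\varepsilon(1)$ at every threshold. The threshold is always met in full. The term $\ln(1/\delta)$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. TOSS is never told $\eta$, so one run serves all thresholds. The whole run takes nearly linear expected time and polylogarithmically many batches.

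## 1 Introduction

An advertiser who hands out free samples in a social network would like to reach a required number $\eta$ of users with as few samples as possible. Word of mouth is random, so it pays to proceed in stages and to look at who has been influenced before choosing more seed nodes. This is the *adaptive seed minimization* (ASM) problem.

Tang et al. [18] gave the first scalable algorithm for ASM with a guarantee. Their framework, ASTI, repeatedly selects a node of large expected spread, truncated at the number of users still missing. Its ratio is $\frac{(\ln\eta+1)^2}{(1-1/e)(1-\varepsilon)}$. Later analyses of the greedy policy brought the ratio down to $O(\ln\eta)$ [1]. Since ASM contains set cover, no efficient policy is expected to achieve $(1-\varepsilon)\ln\eta$ on all inputs.

The hardness reduction, however, chooses the threshold to fit the network: it puts $\eta$ exactly where a cheap cover is exhausted. An advertiser's target is seldom tuned in this way. We therefore ask for how many thresholds a fixed, arbitrary network can force a large ratio.

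In this paper we show that the fraction of thresholds with ratio above $\alpha$ can be made exponentially small in $\alpha$, and we determine the best possible exponent.

There are two obstacles. First, to avoid the logarithm at $\eta$, a policy must compete with the optimal policies for other thresholds, both below and above $\eta$. Truncating spreads at $\eta$ discards the information needed for the latter. We instead let the truncation depend on the number of seeds spent so far, which also removes any need to know $\eta$. Second, the costs of these optimal policies are random and correlated with our own observations. We split the influenced users into layers and charge each layer to a different optimal policy, over a range of prices that depends on that policy's realized cost.

Our contributions are as follows.

- **A constant ratio at most thresholds.** We define a condition number $\kappa(\eta)\le\eta$ and prove that our policy, TOSS, has ratio $(1+\varepsilon)\ln\kappa(\eta)+O_\varepsilon(1)$. On every network, at most $4N/x$ thresholds $\eta\le N$ have $\kappa(\eta)>x$.
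- **One policy for all thresholds.** TOSS does not take $\eta$ as input. It uses $O(\varepsilon^{-3}\ln^3 n)$ batches and is compared with the optimal *sequential* policy that knows $\eta$.
- **Nearly linear time.** The expected time of the entire run is $O((m+n)\varepsilon^{-5}\ln^4(n/\varepsilon))$, with no factor of $\eta$.
- **A matching lower bound.** For every fixed $\delta$, it is hard to achieve a ratio below $\ln(1/\delta)$ on all but a $\delta$ fraction of the thresholds.

## 2 Preliminaries

This section defines the problem and the condition number, and reviews the known guarantees. We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$.

| Notation | Description |
|---|---|
| $G=(V,E)$ | a network with $n\ge2$ nodes and $m$ edges |
| $A$, $G-A$ | an active set and its residual graph |
| $X_v(A)$ | the random spread of $v$ in $G-A$ |
| $\mathrm{OPT}_\eta$ | the optimal expected number of seeds for threshold $\eta$ |
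| $\kappa(\eta)$ | the condition number of $\eta$ |
| $H_q(v\mid A)$ | the probability that $v$ lies in an mRR-set of root rate $q$ |
| $\beta$, $\lambda$ | the horizon and the price kept by TOSS |

### 2.1 Influence Propagation and Realization

We use the independent cascade model [15]. In a *realization*, each directed edge $e$ is live independently with probability $p(e)$. A seed set activates the nodes that it reaches along live edges.

For $A\subseteq V$ and $v\notin A$, let $X_v(A)$ be the number of nodes reachable from $v$, including $v$, in a random realization of $G-A$. For $v\in A$, let $X_v(A)=0$. In any fixed realization, $X_v(A)$ can only decrease as $A$ grows.

We use the principle of deferred decisions throughout. If a process looks at an edge only after its tail is active, then, given the history, the edges with inactive tails are still independent with their original probabilities.

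### 2.2 Adaptive Seed Minimization

A *policy* selects seeds one at a time. After each seed it may observe the active set and the states of all edges with active tails. Let $\mathrm{OPT}_\eta$ be the minimum expected number of seeds over all policies that activate at least $\eta$ nodes in every realization. The minimum is attained by a deterministic policy, and
$$1=\mathrm{OPT}_1\le\mathrm{OPT}_2\le\dots\le\mathrm{OPT}_n .$$
The *ratio* of a policy at $\eta$ is its expected number of seeds divided by $\mathrm{OPT}_\eta$.

Our policy is more restricted than this benchmark. It selects seeds in batches, observes only the active set after each batch, and continues until it is stopped from outside. Its cost at $\eta$, written $\mathrm{cost}_\eta$, is the number of distinct nodes seeded up to the end of the first batch after which at least $\eta$ nodes are active.

### 2.3 Condition Number of a Threshold

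**Definition 2.1.** For $\eta\in[n]$, let
$$W(\eta)=\max_{z\in[\eta]}\ (\eta-z+1)\frac{\mathrm{OPT}_z}{\mathrm{OPT}_\eta},\qquad
\bar\eta=\max\{z\le n:\mathrm{OPT}_z\le2\,\mathrm{OPT}_\eta\},\qquad D(\eta)=\bar\eta-\eta+1 .$$
The *condition number* of $\eta$ is $\kappa(\eta)=\max\{1,\,W(\eta)/D(\eta)\}$.

Informally, $W$ measures how far below $\eta$ the optimal cost stays comparable to $\mathrm{OPT}_\eta$, and $D$ measures how far above. These quantities appear only in the analysis.

**Example 2.2.** Suppose that one node surely activates $n/2$ nodes and the remaining nodes are isolated. For $\eta\le n/2$ we have $W(\eta)=\eta$ and $D(\eta)=n/2-\eta+2$. So $\kappa(\eta)$ is large only just below $n/2$, where the optimal cost starts to climb.

A network can have many such bends, but badly conditioned thresholds are always rare. All proofs are in Appendix B.

**Lemma 2.3.** *On every network, $\kappa(\eta)\le\eta$. Moreover, for all $N\le n$ and $x\ge1$,*
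$$\big|\{\eta\in[N]:\kappa(\eta)>x\}\big|\le 4N/x .$$

### 2.4 Existing Solutions

Golovin and Krause [9] proved the ratio $(\ln\eta+1)^2$ for the greedy policy with an exact oracle. Tang et al. [18] replaced the oracle by *multi-root reverse reachable* (mRR) sets and obtained the ratio and running time quoted above. They also gave a batched version, and noted that the gap between the batched and the sequential optimum was unknown.

Esfandiari, Karbasi and Mirrokni [5] bounded the greedy cost by $(\mathrm{OPT}_\eta+1)\ln(n\eta)+1$ and obtained a logarithmic ratio with polylogarithmically many batches. Al-Thani, Cui and Nagarajan [1] proved the ratio $4(1+\ln\eta)$. The ratio $1+\ln\eta$ is known for items with independent outcomes [12], an assumption that cascades do not satisfy. Guo et al. [11] accelerate the mRR-set approach by reusing samples on GPUs.

All of these ratios are at least logarithmic at every threshold. Bicriteria algorithms for non-adaptive seed minimization [10] obtain a factor of about $\ln(1/\delta)$, but they do so by reaching only $(1-\delta)\eta$ users. We allow no shortfall, and we compare with the optimum for the same $\eta$.

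## 3 Our Solution

### 3.1 Algorithmic Framework

TOSS (Threshold-Oblivious Seed Selection) keeps a *horizon* $\beta$, which is a small fraction of the number of seeds spent so far. It truncates spreads at the largest scale for which some node collects, in expectation, a $1/\beta$ fraction of that scale.

This choice serves two purposes. If a competing policy can gain $r$ more users with far fewer than $\beta$ seeds, then the scale is much larger than $r$, so the truncation hides almost nothing of relevance. On the other hand, one cascade is never credited with more than $\beta$ seeds' worth of progress. The cascade that overshoots the unknown threshold therefore wastes at most $\beta$ seeds.

The rule adapts the *critical scale* idea of Jiang, Li, Liu and Singla [14]. Ghuge, Gupta and Nagarajan [8] used that idea to serve all targets at once when rewards are independent and additive.

### 3.2 Multi-Root Reverse Reachable Sets

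We use the mRR-sets of [18], which build on [3], with independently chosen roots. To generate an mRR-set of $G-A$ with *root rate* $q\in(0,1]$, make each node of $G-A$ a root with probability $q$. Then collect, by reverse breadth-first search, all nodes that reach a root in a fresh random realization of $G-A$. Node $v$ lies in this set with probability
$$H_q(v\mid A)=\mathbb E\big[h_q(X_v(A))\big],\qquad\text{where}\quad h_q(x)=1-(1-q)^x=q\sum_{i=0}^{x-1}(1-q)^i .$$
Thus $h_q$ is a smooth truncation at scale $1/q$.

The function $h_q$ is nondecreasing and subadditive, and $H_q(v\mid A)$ is nonincreasing in $A$. For integers $0\le x\le r$ and for $q\le q'\le1$, the sum formula gives
$$qx\,(1-h_q(r))\le h_q(x)\le\min\{1,qx\},\qquad \frac{h_{q'}(x)}{q'}\le\frac{h_q(x)}{q}.\tag{1}$$

### 3.3 The Design of TOSS

For $\varepsilon\in(0,1)$, set
$$\xi=\frac1{\lceil100/\varepsilon\rceil},\qquad \gamma=(1+\xi)^2,\qquad J=\lceil\log_2n\rceil,\qquad L=1+\lceil2\xi^{-1}\ln n\rceil,$$
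$$K=2(J+1)L^2/\xi,\qquad \mu=\lceil3\xi^{-2}\ln(Kn^2)\rceil .$$
The root rate is $q=\lambda/\beta$. We call $\lambda$ the *price*, since it is roughly the number of seeds that TOSS is willing to pay per user.

```
Algorithm 1: TOSS(G, ε)
 1  A ← ∅
 2  for β = 1, 2, 4, ..., 2^J do                      // one epoch
 3      λ ← 1/n;  U ← V \ A;  budget ← β/ξ
 4      while budget > 0 do
 5          U ← Filter(U, A, β, λ)
 6          if U = ∅ then
 7              λ ← min{(1+ξ)λ, 1};  U ← V \ A
 8          else
 9              s ← min{⌈β/L²⌉, budget};  budget ← budget − s
10              draw s nodes from U, independently and uniformly
11              seed them as one batch and observe the new active set A
12              if A = V then halt
13  seed V \ A as one batch

Algorithm 2: Filter(U, A, β, λ)
 1  if λ = 1 then return U \ A
 2  generate βμ fresh mRR-sets of G − A with root rate λ/β
 3  return the nodes of U that lie in at least μ of them
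```

The inner loop follows the threshold-and-filter pattern of fast submodular optimization [2, 6]. That pattern was used for adaptive policies in [5], and with fresh influence estimates in each round in [17].

The *score* of $v$ is $\beta H_{\lambda/\beta}(v\mid A)$. A call to Filter is *accurate* if it keeps every node of $U$ with score at least $1+\xi$ and drops every node of $U$ with score at most $1-\xi$.

For the analysis, we view the draws of Line 10 as taking place one by one, and call each draw a *step*. Let $A_t$ be the set activated by the first $t$ draws. Let $\beta_t$, $\lambda_t$, $q_t=\lambda_t/\beta_t$ and $U_t$ be the values in force at step $t$. The epoch with horizon $\beta$ consists of the steps $(\beta-1)/\xi<t\le(2\beta-1)/\xi$, so
$$\xi t/2<\beta_t\le\xi t+1 .\tag{2}$$
Step $t$ is *good* if the average of $\beta_tH_{q_t}(v\mid A_{t-1})$ over $v\in U_t$ is at least $1-2\xi$. Otherwise it is *bad*.

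**Lemma 3.1.**

*(a) TOSS makes at most $K$ calls to Filter and uses at most $K$ batches. With probability at least $1-1/n$, all calls are accurate.*

*(b) As long as all completed calls have been accurate, every node has score at most $\gamma$.*

*(c) If all calls before step $t$ are accurate, then fewer than $2\beta_t$ of the first $t$ steps are bad.*

### 3.4 Theoretical Analysis

We begin with the limit on what any efficient policy can achieve.

**Lemma 3.2.** *Fix $\delta\in(0,1)$ and $0<\alpha<\ln(1/\delta)$. Suppose that a randomized polynomial-time policy, which may be told $\eta$, has ratio at most $\alpha$ on all but at most $\delta N$ thresholds in $[N]$, for every network and every $N\le n$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Approximation Guarantee.** Fix a threshold $\eta$. Let $\mathcal F_t$ be the history just before the draw of step $t$. It consists of all random choices made by TOSS so far and the states of all edges with tails in $A_{t-1}$.

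Call step $t$ *relevant* if it takes place, $|A_{t-1}|<\eta$, and all calls before it are accurate. The relevant steps are $1,\dots,T$ for some random $T\ge0$. Whether step $t$ is relevant, and whether it is good, are determined by $\mathcal F_t$.

For each $z\in[n]$, fix an optimal deterministic policy for threshold $z$. Let $C_z$ be the number of seeds it uses when run from scratch on the same realization as TOSS, so that $\mathbb E[C_z]=\mathrm{OPT}_z$. The next lemma compares TOSS with this policy cut off after $c$ seeds, a device taken from [13, 1].

**Lemma 3.3.** *Let $c\ge0$ and the integer $y$ be determined by $\mathcal F_t$. If step $t$ is relevant and $0\le y\le z-|A_{t-1}|$, then*
$$\beta_t\,h_{q_t}(y)\,\Pr[C_z\le c\mid\mathcal F_t]\le\gamma\,\mathbb E\big[\min\{C_z,c\}\mid\mathcal F_t\big].$$

Define the *discount* and the *discounted price* of a relevant step by
$$u_t=h_{q_t}(\bar\eta-|A_{t-1}|),\qquad \tilde\lambda_t=(1-u_t)\lambda_t .$$
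The discount is small when the truncation scale is well above the distance to $\bar\eta$. It is also small in total.

**Lemma 3.4.** *Let $\Lambda=6\xi^{-1}(1+\ln(3/\xi))$. Then*
$$\mathbb E\Big[\sum_{t\le T}u_t\Big]\le\xi\,\mathbb E[T]+2\Lambda\,\mathrm{OPT}_\eta .$$

We now charge the users in order of activation. Position $x$ is charged $\tilde\lambda_t$ if $|A_{t-1}|<x\le|A_t|$ for a relevant step $t$, and is charged $0$ if there is no such step. Let $\Pi(a',a)$ be the total charge on the *layer* of positions $a'<x\le a$.

**Lemma 3.5.** *For integers $0\le a'<a<z\le\bar\eta$,*
$$\mathbb E[\Pi(a',a)]\le\Big(\gamma\ln\frac{z-a'}{z-a}+3\Big)\mathrm{OPT}_z .$$

A layer thus costs $O(\mathrm{OPT}_z)$ if its width is comparable to its distance from $z$. We use $z=\bar\eta$ for the positions within distance $D(\eta)$ of $\eta$. For the positions at distance more than about $W(\eta)$, we use smaller thresholds whose optimal costs decrease geometrically. Only the layer in between contributes a logarithm.

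**Lemma 3.6.** $\ \mathbb E[\Pi(0,\eta-1)]\le(\gamma\ln\kappa(\eta)+21)\,\mathrm{OPT}_\eta$.

Combining these lemmas gives the main result.

**Theorem 3.7.** *Let $c_\varepsilon=3\Lambda=O(\varepsilon^{-1}\ln(2/\varepsilon))$. On every network and for every $\eta\in[n]$, TOSS reaches $\eta$ active nodes with certainty, and*
$$\mathbb E[\mathrm{cost}_\eta]\le\big((1+\varepsilon)\ln\kappa(\eta)+c_\varepsilon\big)\,\mathrm{OPT}_\eta .$$
*Consequently:*

1. *For every $N\le n$ and $\delta\in(0,1)$, the ratio is at most $(1+\varepsilon)\ln(4/\delta)+c_\varepsilon$ on all but at most $\delta N$ thresholds in $[N]$.*
2. *At every threshold, the ratio is at most $(1+\varepsilon)\ln\eta+c_\varepsilon$.*

By Lemma 3.2, the coefficient of $\ln(1/\delta)$ cannot be reduced below $1$.

**Time Complexity.** We assume that arithmetic operations and Bernoulli, geometric and uniform draws take constant time. By Lemma 3.1(b), an mRR-set contains each node with probability $O(1/\beta)$, which cancels the factor $\beta$ in the number of samples.

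**Theorem 3.8.** *A complete run of TOSS uses $O(\varepsilon^{-3}\ln^3n)$ batches and takes $O\big((m+n)\,\varepsilon^{-5}\ln^4(n/\varepsilon)\big)$ expected time.*

## 4 Extensions

The guarantee also holds on average over any sufficiently large set of thresholds.

**Theorem 4.1.** *Let $N\le n$, $\sigma\in(0,1]$ and $I\subseteq[N]$ with $|I|\ge\sigma N$. Then*
$$\frac1{|I|}\sum_{\eta\in I}\frac{\mathbb E[\mathrm{cost}_\eta]}{\mathrm{OPT}_\eta}\le(1+\varepsilon)\ln\frac{4e}{\sigma}+c_\varepsilon .$$

For $I=[N]$ and fixed $\varepsilon$, the average ratio is an absolute constant.

The theorem can also be read as a smoothed analysis. Let an adversary choose the network, the edge probabilities and a target, and then perturb only the target, uniformly by up to one percent. The expected ratio is then $O(1)$.

## 5 Additional Related Work

The closest precedent for a constant obtained by aggregating over coverage levels is min-sum set cover. Feige, Lovász and Tetali [7] show by a pricing argument that the greedy order is within a factor $4$ of optimal for the sum of the cover times, and Golovin and Krause [9] treat an adaptive version. These results bound a ratio of sums, which a few expensive thresholds can dominate. Theorem 3.7 bounds the distribution of the individual ratios, each taken against its own optimal policy. We are not aware of such a bound even for networks in which all edge probabilities equal $1$.

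Stopping the greedy policy when its gain falls to a given level, as in our proof of Lemma 3.5, is a technique used in [5]. For non-adaptive influence maximization, Seddighin [16] and Zhang [19] recently obtained running times close to linear that do not depend on the number of seeds.

## 6 Conclusion

On every network, a single nearly linear-time policy solves adaptive seed minimization within a constant factor at most thresholds. Its trade-off between the ratio and the fraction of exceptional thresholds is optimal in the leading term.

The improvement is asymptotic. We have not optimized $c_\varepsilon$, which is large, and we report no experiments. The proofs use the independence of edges and do not cover the linear threshold model. The best constant for the average ratio remains open.

## A Concentration Bounds

**Lemma A.1 (Chernoff–Bernstein).** *Let $X$ be a sum of independent Bernoulli variables with $\mathbb E[X]=\nu>0$. For $x\ge0$,*
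$$\Pr[X\ge\nu+x]\le\exp\Big(-\frac{x^2}{2\nu+2x/3}\Big),\qquad \Pr[X\le\nu-x]\le\exp\Big(-\frac{x^2}{2\nu}\Big).$$

## B Proofs

**Proof of Lemma 2.3.** Since $\mathrm{OPT}_z$ is nondecreasing, $1\le W(\eta)\le\eta$. Also $D(\eta)\ge1$, so $\kappa(\eta)\le\eta$.

For $j\ge0$, let $I_j=\{\eta\in[N]:2^j\le\mathrm{OPT}_\eta<2^{j+1}\}$ and $\ell_j=|I_j|$. These sets are consecutive, possibly empty, intervals that partition $[N]$. Put
$$W_j=2\sum_{l\le j}2^{l-j}\ell_l,\qquad\text{so that}\qquad\sum_{j\ge0}W_j=4N .$$

Let $\eta\in I_j$ and $z\le\eta$, say $z\in I_i$. Then
$$(\eta-z+1)\frac{\mathrm{OPT}_z}{\mathrm{OPT}_\eta}\le2^{i+1-j}\sum_{l=i}^j\ell_l\le W_j ,$$
so $W(\eta)\le W_j$. Every threshold in $I_j$ has optimal cost below $2\,\mathrm{OPT}_\eta$, so $D(\eta)\ge\max I_j-\eta+1$.

Hence $\kappa(\eta)>x$ implies $\max I_j-\eta+1<W_j/x$. This holds for at most $W_j/x$ members of $I_j$. Summing over $j$ proves the lemma. ∎

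**Proof of Lemma 3.1.** (a) Since $\ln(1+\xi)\ge\xi/2$, an epoch uses at most $L$ prices. At price $1$, Filter returns the nonempty set $V\setminus A$, so Line 7 is not executed. An epoch has at most $L^2/\xi$ batches, and each call is followed by a batch or a price increase. There are therefore at most $(J+1)(L^2/\xi+L)\le K$ calls and at most $(J+1)L^2/\xi+1\le K$ batches.

At price $1$, active nodes have score $0$ and inactive nodes have score at least $\beta h_{1/\beta}(1)=1$. Such a call is always accurate.

At a lower price, condition on the history before the call. The number of samples containing $v$ is binomial, with mean $\mu$ times the score of $v$. By monotonicity in the mean, it suffices to consider the scores $1\pm\xi$. Lemma A.1 with $x=\xi\mu$ bounds the probability of a wrong decision on $v$ by $e^{-\xi^2\mu/3}\le1/(Kn^2)$. A union bound over nodes and calls proves (a).

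(b) At price $1/n$, all scores are at most $1$ by (1). At a fixed price and horizon, scores only decrease. When $U$ becomes empty, each inactive node has been dropped by an accurate call at this price, so its score is below $1+\xi$. By the last inequality in (1), raising the price multiplies a score by at most $1+\xi$.

(c) After an accurate call, every node of $U$ has score above $1-\xi$. So the first step of each batch is good.

Suppose that a batch contains a bad step. Since scores only decrease, the average score over $U$ is below $1-2\xi$ at the end of the batch. If an accurate call follows in the same epoch, it keeps at most a fraction $(1-2\xi)/(1-\xi)\le1-\xi$ of $U$.

Among the first $t$ steps, the $i$-th such batch at one price of one epoch therefore has $1\le|U|\le n(1-\xi)^{i-1}$. This gives $i\le L$. An epoch thus has at most $L^2$ such batches, each with at most $\lceil\beta/L^2\rceil-1<\beta/L^2$ bad steps. The horizons up to $\beta_t$ sum to less than $2\beta_t$. ∎

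**Proof of Lemma 3.2.** We use the theorem of Dinur and Steurer [4]: for every $\zeta>0$, it is NP-hard to approximate set cover on a universe $\mathcal U$ within $(1-\zeta)\ln|\mathcal U|$.

Choose $\delta'\in(\delta,1)$ and $\alpha'$ with $\alpha<\alpha'<\ln(1/\delta')$. Take a set cover instance with $s$ sets and optimum $k$, and let $\mathcal U'\ne\emptyset$ be the elements not yet covered. Build a network with one node per set and $Q=\lceil s/(\delta'-\delta)\rceil$ copies of each element of $\mathcal U'$. Add an edge of probability $1$ from each set to every copy of each of its elements. With $N=Q|\mathcal U'|$, we have $\mathrm{OPT}_\eta\le k$ for all $\eta\le N$.

The policy has ratio at most $\alpha$ on at least one of the $\lfloor\delta N\rfloor+1$ largest thresholds in $[N]$. Simulate it polynomially many times on each of them and keep the smallest seed set found. By Markov's inequality, this set has size at most $\alpha'k$, except with exponentially small probability. It activates at least $(1-\delta)N$ nodes.

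Replace each seeded copy by a set containing its element. The resulting sets cover at least
$$\frac{(1-\delta)N-s}{Q}\ge(1-\delta')|\mathcal U'|$$
elements of $\mathcal U'$. After at most $1+\ln|\mathcal U|/\ln(1/\delta')$ repetitions, all elements are covered. The approximation ratio is at most $\frac{\alpha'}{\ln(1/\delta')}\ln|\mathcal U|+\alpha'$. This is below $(1-\zeta)\ln|\mathcal U|$ for some fixed $\zeta>0$ and all large $|\mathcal U|$. ∎

**Proof of Lemma 3.3.** Condition on $\mathcal F_t$, and write $A=A_{t-1}$, $C=C_z$, $q=q_t$ and $\beta=\beta_t$. Let $B_i$ be the active set of the optimal policy after $\min\{i,C\}$ seeds, and let $Y_i=|B_i\setminus(A\cup B_{i-1})|$. Let $\mathcal G_i$ consist of $\mathcal F_t$ and the observations of the optimal policy up to that point.

The event $\{C\ge i\}$, and on this event the $i$-th seed $v$, are determined by $\mathcal G_{i-1}$. Given $\mathcal G_{i-1}$, no live edge leaves $A\cup B_{i-1}$, and the edges with tails outside this set are unrevealed. So $Y_i$ is distributed as $X_v(A\cup B_{i-1})$. By the monotonicity of $H_q$ and Lemma 3.1(b),
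$$\beta\,\mathbb E[h_q(Y_i)\mid\mathcal G_{i-1}]\le\gamma\,\mathbf 1[C\ge i].$$
Summing over the integers $1\le i\le c$ gives
$$\beta\,\mathbb E\Big[\sum_{i\le c}h_q(Y_i)\,\Big|\,\mathcal F_t\Big]\le\gamma\,\mathbb E[\min\{C,c\}\mid\mathcal F_t].$$
If $C\le c$, then $\sum_{i\le c}Y_i=|B_C\setminus A|\ge z-|A|\ge y$. As $h_q$ is nondecreasing and subadditive, $\sum_{i\le c}h_q(Y_i)\ge h_q(y)$ on this event. ∎

**Proof of Lemma 3.4.** Let $C=C_{\bar\eta}$ and $x=2C/\xi$. At a relevant step, apply Lemma 3.3 with $z=\bar\eta$, $y=\bar\eta-|A_{t-1}|$ and $c=\beta_t$. Using $u_t\le1$, $\gamma\le2$ and (2),
$$u_t\le\gamma\,\mathbb E[\min\{C/\beta_t,1\}\mid\mathcal F_t]+\Pr[C>\beta_t\mid\mathcal F_t]\le3\,\mathbb E[\min\{x/t,1\}\mid\mathcal F_t].$$
Hence $u_t\le\xi+\mathbb E[g(t)\mid\mathcal F_t]$, where $g(t)=(3\min\{x/t,1\}-\xi)^+$.

The function $g$ is nonincreasing and vanishes for $t\ge3x/\xi$. Therefore
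$$\sum_{t\ge1}g(t)\le\int_0^{3x/\xi}3\min\{x/t,1\}\,dt=3x\big(1+\ln(3/\xi)\big)=\Lambda C .$$
Multiply the bound on $u_t$ by $\mathbf 1[t\le T]$, which is determined by $\mathcal F_t$, take expectations, and sum over $t$. The lemma follows from $\mathbb E[C]=\mathrm{OPT}_{\bar\eta}\le2\,\mathrm{OPT}_\eta$. ∎

**Proof of Lemma 3.5.** Let $C=C_z$ and $d=z-a\ge1$. For $w>0$, let $\tau_w$ be the first relevant step whose discounted price exceeds $w$. Let
$$Z_w=\min\{(a-|A_{\tau_w-1}|)^+,\ a-a'\},$$
with $Z_w=0$ if there is no such step. At most $Z_w$ positions of the layer are charged more than $w$, so
$$\Pi(a',a)\le\int_0^\infty Z_w\,dw .\tag{3}$$

Fix $w$ and put $c=w(z-a')$. Consider the event $\{\tau_w=t,\ Z_w>0\}$, which is determined by $\mathcal F_t$. On this event, $y=Z_w+d$ satisfies
$$y\le z-|A_{t-1}|\le\bar\eta-|A_{t-1}|\qquad\text{and}\qquad wy\le c .$$
The first inequality in (1) gives $\beta_th_{q_t}(y)\ge\tilde\lambda_ty\ge wy$. Lemma 3.3 now yields
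$$wy\le\gamma\,\mathbb E[\min\{C,c\}\mid\mathcal F_t]+c\,\Pr[C>c\mid\mathcal F_t].$$
Subtracting $wd$, we obtain $wZ_w\le\mathbb E[f_w(C)\mid\mathcal F_t]$, where
$$f_w(C)=\begin{cases}(\gamma C-wd)^+&\text{if } C\le w(z-a'),\\[2pt] (\gamma+1)\,w\,(z-a')&\text{otherwise.}\end{cases}$$
These events are disjoint for different $t$, and $f_w\ge0$. Hence $\mathbb E[Z_w]\le\mathbb E[f_w(C)]/w$.

Now fix the value of $C$ and put $w_0=C/(z-a')$. Then
$$\begin{aligned}
\int_0^\infty\frac{f_w(C)}{w}\,dw&=(\gamma+1)C+\int_{w_0}^{\gamma C/d}\Big(\frac{\gamma C}{w}-d\Big)dw\\
&=C+dw_0+\gamma C\ln\frac{\gamma(z-a')}{d}.
\end{aligned}$$
Since $dw_0\le C$ and $\gamma\ln\gamma\le1$, this is at most $C\big(\gamma\ln\frac{z-a'}{d}+3\big)$. The lemma follows from (3) and Tonelli's theorem. ∎

**Proof of Lemma 3.6.** Write $k=\mathrm{OPT}_\eta$, $D=D(\eta)$, $W=W(\eta)$ and $M=\max\{D,\lceil W\rceil\}$.

Partition the positions $x\in[\eta-1]$ by their distance $\eta-x$. A distance range $[s,s')$ is the layer with $a=\eta-s$ and $a'=(\eta-s')^+$. We omit empty layers and apply Lemma 3.5 to the others.

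- *Range $[1,D)$.* Take $z=\bar\eta=\eta+D-1$. Then $\frac{z-a'}{z-a}\le\frac{2D-1}{D}\le2$ and $\mathrm{OPT}_z\le2k$.
- *Range $[D,2M)$.* Take $z=\eta$. Then $\frac{z-a'}{z-a}\le\frac{2M}{D}\le4\kappa(\eta)$.
- *Range $[2^iM,2^{i+1}M)$ for $i\ge1$.* Take $z=\eta-2^{i-1}M$. Then $\frac{z-a'}{z-a}\le3$. By the definition of $W$, we have $\mathrm{OPT}_z\le kW/(2^{i-1}M)\le2^{1-i}k$.

Adding the bounds gives
$$\begin{aligned}
\mathbb E[\Pi(0,\eta-1)]&\le2k(\gamma\ln2+3)+k\big(\gamma\ln(4\kappa(\eta))+3\big)+2k(\gamma\ln3+3)\\
&=k\big(\gamma\ln\kappa(\eta)+\gamma\ln144+15\big).
\end{aligned}$$
Finally, $\gamma\ln144<6$. ∎

**Proof of Theorem 3.7.** Lines 12 and 13 ensure that every threshold is reached. Write $k=\mathrm{OPT}_\eta$ and set $\beta_0=0$, so that $\beta_T\le\xi T+1$ by (2).

Let $\Delta_t=|A_t|-|A_{t-1}|$. Given $\mathcal F_t$, the node drawn at step $t$ is uniform in $U_t$. So at a good relevant step,
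$$(1-2\xi)(1-u_t)\le\mathbb E\big[(1-u_t)\,\beta_t\,h_{q_t}(\Delta_t)\mid\mathcal F_t\big].$$
By (1), the quantity inside the expectation is at most $\min\{\tilde\lambda_t\Delta_t,\ \beta_t\}$. If $|A_t|<\eta$, we use the first bound, which is the charge that step $t$ places on positions in $[\eta-1]$. Otherwise $t=T$, and we use the second bound. Summing over $t$,
$$(1-2\xi)\,\mathbb E\Big[\sum_{t\le T,\ t\text{ good}}(1-u_t)\Big]\le\mathbb E[\Pi(0,\eta-1)]+\xi\,\mathbb E[T]+1 .$$

By Lemma 3.1(c), the sum on the left is at least $T-2\beta_T-\sum_{t\le T}u_t$. By Lemma 3.4, its expectation is at least $(1-3\xi)\mathbb E[T]-2-2\Lambda k$. Together with Lemma 3.6 and $k\ge1$, this gives
$$(1-6\xi)\,\mathbb E[T]\le\big(\gamma\ln\kappa(\eta)+24+2\Lambda\big)k .\tag{4}$$

It remains to pass from $T$ to $\mathrm{cost}_\eta$. Suppose first that all calls are accurate. If $|A_T|\ge\eta$, the batch containing step $T$ has at most $\beta_T$ further steps, so $\mathrm{cost}_\eta\le T+\beta_T$. If $|A_T|<\eta$, then all $(2^{J+1}-1)/\xi\ge n$ steps are relevant, so $\mathrm{cost}_\eta\le n\le T$.

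Some call is inaccurate with probability at most $1/n$, and the cost never exceeds $n$. Therefore
$$\mathbb E[\mathrm{cost}_\eta]\le(1+\xi)\,\mathbb E[T]+2 .$$

Since $\xi\le\varepsilon/100$, we have $(1+\xi)\gamma/(1-6\xi)\le1+10\xi\le\min\{1+\varepsilon,\,1.1\}$. Also $1.1(24+2\Lambda)+2\le3\Lambda$. Substituting (4) proves the main inequality. Statement 1 follows from Lemma 2.3 with $x=4/\delta$, and statement 2 from $\kappa(\eta)\le\eta$. ∎

**Proof of Theorem 3.8.** The number of batches is at most $K=O(\varepsilon^{-3}\ln^3n)$ by Lemma 3.1(a).

A call to Filter lists the inactive nodes and resets their counters in $O(n)$ time. The roots of a sample are drawn by geometric skips along this list. An mRR-set $R$ is then generated and counted in time $O\big(1+\sum_{v\in R}(1+\mathrm{indeg}(v))\big)$.

If all earlier calls were accurate, then $\Pr[v\in R]\le\gamma/\beta$ for every $v$, by Lemma 3.1(b). As $\beta\le2n$, the expected time of the call is
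$$O\Big(n+\beta\mu\Big(1+\frac{m+n}{\beta}\Big)\Big)=O\big(\mu(m+n)\big).$$
Otherwise the call takes $O(\beta\mu(m+n))=O(n\mu(m+n))$ time. This case has probability at most $1/n$, so it also contributes $O(\mu(m+n))$ in expectation.

Drawing the seeds and recording the active nodes take $O(n/\xi)$ time in total. The expected running time is therefore
$$O\big(K\mu(m+n)\big)=O\big((m+n)\,\varepsilon^{-5}\ln^4(n/\varepsilon)\big).\qquad∎$$

**Proof of Theorem 4.1.** By Lemma 2.3,
$$\frac1{|I|}\sum_{\eta\in I}\ln\kappa(\eta)=\int_0^\infty\frac{|\{\eta\in I:\kappa(\eta)>e^y\}|}{|I|}\,dy\le\int_0^\infty\min\Big\{1,\frac{4e^{-y}}{\sigma}\Big\}\,dy=\ln\frac{4e}{\sigma}.$$
Averaging the inequality of Theorem 3.7 over $I$ completes the proof. ∎
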